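# FINITE-ORDER LINEAR DYNAMICS FOR SPACE-TIME COVARIANCE FUNCTIONS WITH DYNAMICAL COMPACT SUPPORT

Claude

*Autonomous unpublished manuscript*

*Abstract:* A space-time covariance has a dynamical compact support if it vanishes outside a spatial ball whose radius depends on the temporal lag. We determine which locally bounded radii can be produced by a stationary linear dynamics with finitely many states per spatial wavenumber, however nonlocal that dynamics may be. In continuous time, the covariance must solve a hyperbolic partial differential equation. The radii of isotropic models are then exactly the functions $\max_j|\ell_j|$, with finitely many affine $\ell_j$, that are positive at lag zero. In discrete time, they are exactly the nonnegative sequences that are positive at lag zero and eventually affine on each residue class of some modulus. In neither setting can the radius be strictly decreasing. Every admissible radius is attained by a closed-form model built from generalized Wendland functions.

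We also show that, on any space-time domain with interior, the Gaussian measure of the dynamical generalized Wendland family, in its usual parameter range, is orthogonal to that of every such continuous-time model, and to that of every model with a rational spectral density.

*Key words and phrases:* Dynamical compact support, generalized Wendland family, hyperbolic equation, orthogonality of Gaussian measures, state-space model.

## 1. Introduction

### 1.1. Context

There are two standard ways to make a Gaussian space-time model tractable. One is to choose a covariance with compact support, which gives sparse matrices. Porcu, Bevilacqua and Genton (2020) did so with the dynamical generalized Wendland ($\mathcal{DGW}$) family, whose spatial support shrinks as the temporal lag grows. Faouzi, Porcu and Bevilacqua (2022) and Faouzi, Furrer and Porcu (2023) compared this family, under fixed-domain asymptotics, with the dynamical Matérn ($\mathcal{DM}$) family of Fuentes, Chen and Davis (2008). Zastavnyi and Porcu (2011) gave necessary conditions for compact support within the Gneiting class.

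The other way is to specify how the field evolves, through an integro-difference equation or a stochastic partial differential equation (Jones and Zhang (1997); Wikle and Cressie (1999); Sigrist, Künsch and Stahel (2015)). When such a model is translation invariant and has finitely many components, each spatial Fourier mode follows a finite-dimensional state-space equation, and Kalman recursions apply.

We ask whether the two approaches can be combined: *which dynamical compact supports are generated by a dynamics?* We have not found this question in the literature.

The closest results come from other fields. Finite propagation is known to constrain evolution equations; see Stalker (2014) for linear peridynamics, Choi and Walton (2023) for scalar dispersive equations, and Castrigiano and Leiseifer (2015) for causal unitary evolutions. Castrigiano (2017) proved that the border of a compactly supported Dirac wave function first retreats and then advances at the speed of light. Garoufalidis (2011) used the Skolem–Mahler–Lech theorem to prove that the Newton polytopes of a linearly recurrent sequence of Laurent polynomials are quasi-linear; see also Fuchs and Heintze (2020). These works start from a given type of equation. Here, only one function, the covariance, is known to be compactly supported. The equation has arbitrary order, and nothing is assumed about its coefficients.

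### 1.2. Our contribution

We first recover the equation from the covariance. Suppose that the supports are bounded on bounded sets of lags, and that the Fourier modes obey linear equations of finite order on a set of wavenumbers of positive measure. Then the minimal equation is a hyperbolic differential equation in continuous time, and an autoregression of finite spatial range in discrete time.

From this, we obtain necessary and sufficient conditions for a function to be the radius of an isotropic model, in both settings. The necessary conditions extend the laws of Castrigiano and Garoufalidis to all these models. Without isotropy, we show that a bounded radius forces the covariance to be a finite sum of separable terms at nonnegative lags. Thus, no choice of spatial profile or temporal amplitude reconciles a strictly shrinking support with finite-order linear dynamics. Expanding supports are possible, and we give closed-form examples. Finally, we show that the difference between the $\mathcal{DGW}$ family and these models is visible in one realization on a bounded domain.

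Section 2 gives the definitions, and Section 3 derives the evolution equation. Section 4 characterizes the radii. Section 5 treats fixed-domain asymptotics, and Section 6 concludes. All proofs are in the Appendix.

## 2. Background Material

### 2.1. Preliminaries and notation

Let $d\ge1$, and let time run over $\mathbb T=\mathbb R$ or $\mathbb T=\mathbb Z$. We denote by $\mathcal C_d(\mathbb T)$ the class of nonzero, real, continuous, stationary covariance functions $C$ on $\mathbb R^d\times\mathbb T$ whose restriction to $0\le t\le T$ has compact support for every $T$. We write $C_t=C(\cdot,t)$, and call $C$ isotropic if every $C_t$ is radial.

Let $S_t$ be the section at lag $t\geq0$ of the closure of $\{(x,t):t\ge0,\ C(x,t)\ne0\}$. The *radius* of $C$ is
$$R(t)=\max\{\|x\|:x\in S_t\},$$
with $R(t)=0$ if $S_t$ is empty. In discrete time, $S_t=\operatorname{supp}C_t$. In continuous time, $R$ equals the radius of $\operatorname{supp}C_t$ whenever the latter is continuous in $t$. Taking the closure disregards isolated cancellations, such as those caused by a factor $\cos t$.

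We put $\hat g(\zeta)=\int e^{-\mathrm i\zeta\cdot x}g(x)\,\mathrm dx$ and $F(\zeta,t)=\hat C_t(\zeta)$. The function $F$ is continuous, and is entire of exponential type in $\zeta\in\mathbb C^d$. For real $\xi$, $F(\xi,\cdot)$ is positive definite, so $|F(\xi,t)|\le F(\xi,0)$. The letter $c$ denotes positive constants that may change from line to line.

### 2.2. Covariance functions of finite order

Let $\mathsf D$ be the derivative in $t$ if $\mathbb T=\mathbb R$, and the forward shift if $\mathbb T=\mathbb Z$. A polynomial $Q$ *annihilates* a function $u$ if $Q(\mathsf D)u=0$ for $t>0$, respectively for $t\ge0$.

**Definition 1.** For $\xi\in\mathbb R^d$, let $p(\xi)\le\infty$ be the least degree of a monic polynomial that annihilates $F(\xi,\cdot)$. We say that $C$ has *finite order* if $\{\xi:p(\xi)<\infty\}$ is not Lebesgue null. Its *order* is then the least $p$ for which $\{\xi:p(\xi)\le p\}$ is not null.

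For example, let $X_{t+1}=\mathcal AX_t+\varepsilon_{t+1}$ be a stationary $p$-variate field, where $\mathcal A$ has a matrix Fourier multiplier $M(\xi)$ and the noise is uncorrelated with the past. Let $Z$ be a scalar spatial filter of $X$. Then $F(\xi,t)=b(\xi)^\top M(\xi)^t\,b'(\xi)$ almost everywhere, for some vectors $b,b'$, so the order is at most $p$. The same holds in continuous time, with $e^{tM(\xi)}$. Neither the operators nor the noise need be local.

### 2.3. The generalized Wendland and $\mathcal{DGW}$ families

Let $\kappa\ge0$, $\eta=(d+1)/2+\kappa$, and $\mu>\eta$. The generalized Wendland function $\varphi$ vanishes for $r\ge1$. For $0\le r<1$, it equals $(1-r)^\mu$ if $\kappa=0$, and otherwise
$$\varphi(r)=\frac1{B(2\kappa,\mu+1)}\int_r^1u(u^2-r^2)^{\kappa-1}(1-u)^\mu\,\mathrm du .$$
By Theorems 1 and 2 of Bevilacqua et al. (2019), its radial Fourier transform on $\mathbb R^d$ satisfies, for some $L,L'>0$,
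$$\hat\varphi(y)=L\,{}_1F_2\Big(\eta;\eta+\frac\mu2,\eta+\frac{\mu+1}2;-\frac{y^2}4\Big),\qquad\lim_{y\to\infty}y^{2\eta}\hat\varphi(y)=L'.\tag{2.1}$$

The $\mathcal{DGW}$ family is
$$C(x,t)=\sigma^2h(t)^\lambda\,\varphi\Big(\frac{\|x\|}{\beta h(t)}\Big),\qquad h(t)=\Big(1+\Big(\frac{|t|}\gamma\Big)^\delta\Big)^{-1},\tag{2.2}$$
with $\sigma,\beta,\gamma,\delta>0$. Its radius is $\beta h(t)$. The validity conditions used by Faouzi, Porcu and Bevilacqua (2022, Equation (2.9)) imply $\mu>\eta$ and $\lambda>2\kappa+1$.

## 3. Preliminary Results

Our first result shows that compact support of the covariance forces the dynamics to be local.

**Theorem 1.** *Let $C\in\mathcal C_d(\mathbb T)$ have order $p<\infty$. There exist entire functions $a_1,\dots,a_p$ such that*
$$P(\zeta,w)=w^p+a_1(\zeta)w^{p-1}+\dots+a_p(\zeta)$$
*annihilates $F(\zeta,\cdot)$ for every $\zeta\in\mathbb C^d$. It is the minimal annihilator outside the zero set of a nonzero entire function. Moreover:*

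1. *If $\mathbb T=\mathbb Z$, each $a_j$ is bounded on $\mathbb R^d$ and is the Fourier transform of a compactly supported distribution $A_j$. Hence*
$$C_{n+p}+A_1*C_{n+p-1}+\dots+A_p*C_n=0,\qquad n\ge0.\tag{3.1}$$

2. *If $\mathbb T=\mathbb R$, each $a_j$ is a polynomial of degree at most $j$. There exists $b\ge0$ such that, for every real $\xi$, the roots of $P(\xi,\cdot)$ satisfy $-b\le\operatorname{Re}w\le0$. Hence*
$$P(-\mathrm i\nabla,\partial_t)\,C=0,\qquad t>0,\tag{3.2}$$
*and this operator is hyperbolic with respect to $t$, in the sense of Gårding.*

The proof is in Appendix B. The lower bound $-b$ does not depend on the wavenumber. This excludes diffusive models, in which the damping rate grows without bound at small scales.

## 4. Admissible Radii

### 4.1. Continuous time

Seen from any direction, the support moves like finitely many rigid segments with constant velocities.

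**Theorem 2.**

1. *Let $C\in\mathcal C_d(\mathbb R)$ have order $p<\infty$, and let $\theta$ be a unit vector. There exist $k\le p$ and real numbers $v_j$ and $b_j^-\le b_j^+$, for $j=1,\dots,k$, such that, for all $t\ge0$,*
$$\operatorname{conv}\{x\cdot\theta:x\in S_t\}=\Big[\min_j(b_j^-+v_jt),\ \max_j(b_j^++v_jt)\Big].\tag{4.1}$$

2. *A function $R$ on $[0,\infty)$ is the radius of an isotropic member of $\mathcal C_d(\mathbb R)$ of finite order if and only if $R(0)>0$ and $R=\max_j|\ell_j|$ for finitely many affine functions $\ell_j$.*

In the isotropic case, $R$ is therefore convex, with at most $p$ linear pieces. Writing $R'$ for its right derivative, we also obtain
$$R(t)\ge|R(s)+(t-s)R'(s)|,\qquad t\ge s\ge0 .$$
A support can contract for a while, even to a point. However, any contraction at speed $v$ is followed by a permanent expansion at speed at least $v$.

### 4.2. Discrete time

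In discrete time, any finite initial stretch of radii is possible, and the constraint concerns large lags. Call a real sequence *eventually quasi-affine* if, for some $q\geq1$, it coincides for large $n$ with an affine function of $n$ on each residue class modulo $q$.

**Theorem 3.**

1. *Let $C\in\mathcal C_d(\mathbb Z)$ have finite order, and let $\theta$ be a unit vector. Then the sequence $\max\{x\cdot\theta:x\in S_n\}$, set to zero when $S_n$ is empty, is eventually quasi-affine.*

2. *A nonnegative sequence $R$ is the radius of an isotropic member of $\mathcal C_d(\mathbb Z)$ of finite order if and only if $R(0)>0$ and $R$ is eventually quasi-affine.*

### 4.3. Bounded supports

The next statement does not require isotropy.

**Corollary 1.** *Let $C\in\mathcal C_d(\mathbb T)$ have order $p<\infty$ and bounded radius. Then $P$ does not depend on $\zeta$, and $C(x,t)=\sum_{j=1}^pg_j(x)k_j(t)$ for $t\ge0$, for some functions $g_j,k_j$. If $\mathbb T=\mathbb R$, then $S_t$ does not depend on $t$. If $\mathbb T=\mathbb Z$ and $R$ is nonincreasing, then $R(n)$ is constant for $n\ge p$.*

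For the model (2.2), finite order is already ruled out by its power-law decay in time. Corollary 1 shows that changing the decay does not help. Every member of $\mathcal C_d(\mathbb T)$ with a strictly decreasing radius has $p(\xi)=\infty$ at almost every wavenumber, and this persists after sampling at any time step. Similarly, a covariance multiplied by a fixed spatial taper has finite order only if the product is a finite sum of separable terms at nonnegative lags.

### 4.4. Generalized Wendland models of finite order

The sufficiency parts of Theorems 2 and 3 are constructive. Choose $\kappa$ so that $\eta$ is an integer, and let $\mu\ge\eta+2$ be an odd integer. Put $N=\mu+2\eta-1$ and
$$W_\ell(x)=|\ell|^{\mu+2\kappa}\,\varphi(\|x\|/|\ell|)\quad(\ell\ne0),\qquad W_0=0 .$$

**Theorem 4.** *With these choices, the following hold.*

1. *Let $\ell_1,\dots,\ell_k$ be affine functions, not all zero at $t=0$. For all sufficiently large $\varrho$,*
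$$C(x,t)=e^{-\varrho|t|}\sum_{j=1}^kW_{\ell_j(|t|)}(x)\tag{4.2}$$
*belongs to $\mathcal C_d(\mathbb R)$, has order at most $k(\mu+2\eta)$, and has radius $\max_j|\ell_j|$. If $k=1$ and $\ell_1(t)=\beta+vt$, with $\beta,v>0$, it suffices that $\varrho\ge2Nv/\beta$.*

2. *Let $R$ be nonnegative and eventually quasi-affine, with $R(0)>0$. For all sufficiently large $\varrho$, the function $C(x,n)=e^{-\varrho|n|}W_{R(|n|)}(x)$ belongs to $\mathcal C_d(\mathbb Z)$, and has finite order and radius $R$.*

For $k=1$ and $\ell_1(t)=\beta+vt$, (4.2) has the form (2.2), with an expanding radius and an exponential damping factor. The simplest case, for odd $d$ and $\kappa=0$, is
$$C(x,t)=e^{-\varrho|t|}\big(\beta+v|t|-\|x\|\big)_+^{\mu}.$$
This model is nonseparable, has compactly supported spatial margins, and has order at most $\mu+d+1$.

The threshold $n\ge p$ in Corollary 1 is sharp: take $R(n)=0$ for $n\ge p$ in Point 2.

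## 5. Fixed-Domain Comparison With the $\mathcal{DGW}$ Model

Under fixed-domain asymptotics, different covariances can be interchangeable, because their Gaussian measures can be equivalent. One might therefore hope to replace (2.2) with a compatible finite-order model from $\mathcal C_d(\mathbb R)$. The next result excludes this.

**Theorem 5.** *Let $C^{(0)}$ be a covariance of the form (2.2), with $\mu>\eta$ and $\lambda>2\kappa+1$. Let $C^{(1)}$ be a continuous stationary covariance on $\mathbb R^d\times\mathbb R$ such that $Q(-\mathrm i\nabla,\partial_t)C^{(1)}=0$ for $t>0$, in the sense of distributions, for some nonzero polynomial $Q$. Then the corresponding zero mean Gaussian measures are orthogonal on every set $D\times\mathcal T$ with nonempty interior.*

By Theorem 1, this applies to every member of $\mathcal C_d(\mathbb R)$ of finite order. It also applies to every covariance with a rational spectral density, because the denominator then gives an operator that maps $C^{(1)}$ to a distribution supported at the origin.

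In particular, it covers the $\mathcal{DM}$ model with an integer exponent $\nu$. Faouzi, Porcu and Bevilacqua (2022, Section 5) match the two families by taking $\nu=\eta$ and $\delta=1+2\kappa$. For $d=1$ and $\kappa=0$, this gives $\nu=\delta=1$, and Theorem 5 shows that no values of the remaining parameters make the measures equivalent. Their spectral expansions let both frequencies diverge, whereas our proof uses high wavenumbers at a fixed temporal lag.

## 6. Conclusion

In continuous time, finite-order linear dynamics moves a compact support only at the speeds of a hyperbolic equation. In discrete time, it imposes an exact quasi-affine law at large lags. Strictly shrinking supports are excluded in both cases, whereas expanding supports are available in closed form.

Our results concern exact representations of stationary covariances by translation-invariant linear models. They do not bound the number of states needed to approximate a shrinking support to a given accuracy.

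## Appendix

### A. Two lemmas on linear recurrences

Let $\mathbb K$ be a field with a non-archimedean absolute value, so that $|ab|=|a||b|$ and $|a+b|\le\max(|a|,|b|)$. The absolute value extends to the algebraic closure, so we may assume that $\mathbb K$ is algebraically closed.

The main example comes from the Titchmarsh–Lions theorem (Hörmander (1983, Theorem 4.3.3)): for compactly supported distributions, the convex hull of $\operatorname{supp}(f*g)$ is the sum of the convex hulls of $\operatorname{supp}f$ and $\operatorname{supp}g$. Thus, these distributions form an integral domain under convolution, and
$$|g|_\theta=\exp\max\{x\cdot\theta:x\in\operatorname{supp}g\},\qquad|0|_\theta=0,$$
extends to such an absolute value on its field of fractions. Nonzero integers have absolute value one.

**Lemma 1.** *Let $(u_n)_{n\geq0}$ in $\mathbb K$ have minimal annihilator $Q(w)=w^p+a_1w^{p-1}+\dots+a_p$, with $p\geq1$. Then*
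$$\limsup_n|u_n|^{1/n}=\max_j|a_j|^{1/j}=\max\{|\alpha|:Q(\alpha)=0\}.$$

*Proof.* By induction on $n$, the first quantity is at most the second. The second is at most the third, because the $a_j$ are, up to sign, the elementary symmetric functions of the roots. For a root $\alpha$, apply $Q(\mathsf D)/(\mathsf D-\alpha)$ to $u$. By minimality, the result is a nonzero multiple of $\alpha^n$. It is also a fixed linear combination of shifts of $u$. Hence, the third quantity is at most the first. ∎

We use the Skolem–Mahler–Lech theorem in the following form (Lech (1953)). Over a field of characteristic zero, a sum $\sum_j\pi_j(n)\alpha_j^n$, with nonzero polynomials $\pi_j$ and nonzero $\alpha_j$, has finitely many zeros $n\ge0$ if no ratio $\alpha_i/\alpha_j$, $i\ne j$, is a root of unity. Applying it to leading terms is the idea of Garoufalidis (2011). We need a version for valuations that are not discrete.

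**Lemma 2.** *Suppose that nonzero integers have absolute value one, and let $(u_n)$ be a linear recurrence sequence in $\mathbb K$. There exists $q$ such that, on each residue class modulo $q$ and for large $n$, either $u_n$ is always zero, or $\log|u_n|$ is a finite affine function of $n$.*

*Proof.* A bar denotes the image in the residue field $\{|a|\le1\}/\{|a|<1\}$, which has characteristic zero. For large $n$, we have $u_n=\sum_\alpha p_\alpha(n)\alpha^n$, with nonzero $\alpha$ and polynomials $p_\alpha$. Let $q$ be a common multiple of the orders of all roots of unity of the form $\overline{\alpha/\alpha'}$, with $|\alpha|=|\alpha'|$. After passing to a residue class modulo $q$, we may assume that each such root of unity equals one, and that $u$ is not eventually zero.

Group together roots with $|\alpha/\alpha'-1|<1$, and choose a representative $\alpha_j$ in each group. Then $u_n=\sum_j\alpha_j^nf_j(n)$ for large $n$, where each $f_j$ is a nonzero recurrence sequence whose roots satisfy $|\alpha-1|<1$. Newton's formula gives
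$$f_j(n)=\sum_m\binom nm e_{jm},\qquad e_{jm}=\big((\mathsf D-1)^mf_j\big)(0).$$
The sequence $(e_{jm})_m$ satisfies a recurrence with roots $\alpha-1$, so it tends to zero by Lemma 1. Let $e_j$ be a term of largest absolute value. Then $|f_j(n)|\le|e_j|$, and $\overline{f_j(n)/e_j}=\pi_j(n)$ for a nonzero polynomial $\pi_j$.

Among the indices that maximize $|\alpha_j|$, let $J$ consist of those that maximize $|e_j|$, and suppose $1\in J$. For large $n$, the element $u_n/(e_1\alpha_1^n)$ has absolute value at most one, and its residue is
$$\sum_{j\in J}\overline{e_j/e_1}\ \pi_j(n)\ \big(\overline{\alpha_j/\alpha_1}\big)^n .$$
By the Skolem–Mahler–Lech theorem, this is nonzero for large $n$. Therefore, $|u_n|=|e_1||\alpha_1|^n$. ∎

### B. Proof of Theorem 1

The set $E=\{\xi:p(\xi)=p\}$ is not null, so an entire function that vanishes on $E$ vanishes identically. Also, $p\ge1$, because $F(\cdot,0)\not\equiv0$.

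*Discrete time.* The Hankel determinant $\Delta(\zeta)=\det[F(\zeta,i+j)]_{0\le i,j<p}$ is nonzero on $E$. Indeed, the first $p$ shifts of $F(\xi,\cdot)$ are independent solutions of a recurrence of order $p$, and such solutions are determined by their first $p$ values.

For each $n$, form the determinant with rows $(F(\zeta,i+j))_{0\le j\le p}$, for $i=0,\dots,p-1$ and $i=n$. It vanishes on $E$, hence everywhere. Expansion along the last row gives
$$\Delta(\zeta)F(\zeta,n+p)+\sum_{j=1}^pN_j(\zeta)F(\zeta,n+p-j)=0,$$
where the $N_j$ are entire, of exponential type, and independent of $n$. Put $a_j=N_j/\Delta$. The resulting recurrence is minimal at every point where $\Delta\ne0$. It is also minimal over any field containing the functions $F(\cdot,n)$, because $\Delta\not\equiv0$.

We show that $a_j$ is entire, arguing as in Fatou's lemma on rational power series. The ring of holomorphic germs at a point is a unique factorization domain. For the absolute value associated with any of its primes, $|F(\cdot,n)|\le1$ for all $n$. Lemma 1 gives $|a_j|\le1$. Thus, no prime divides the reduced denominator of $a_j$, and $a_j$ is holomorphic. By continuity, the recurrence holds for all $\zeta$.

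An entire quotient of two functions of exponential type is of exponential type (Malgrange (1956)). For real $\xi$ with $\Delta(\xi)\ne0$, the sequence $F(\xi,\cdot)$ is bounded, so the roots of its minimal annihilator lie in the closed unit disc. Hence $|a_j|\le\binom pj$ on $\mathbb R^d$. The Paley–Wiener–Schwartz theorem now gives Point 1.

*Continuous time.* Fix $\xi_0\in E$. The functions $\partial_t^mF(\xi_0,\cdot)$, for $0\le m<p$, are linearly independent. Therefore, there exist $\psi_1,\dots,\psi_p\in C_c^\infty(0,\infty)$ such that the entire function
$$\Delta_0(\zeta)=\det\big[\langle\partial_t^mF(\zeta,\cdot),\psi_i\rangle\big]_{i,m}$$
is nonzero at $\xi_0$. Here, derivatives are taken in the sense of distributions. Border this matrix with the column $m=p$ and the row of an arbitrary test function. As before, the enlarged determinant vanishes identically. Where $\Delta_0\ne0$, we thus obtain a minimal annihilator $P(\zeta,\cdot)$ of degree $p$ with holomorphic coefficients. Let $w_1(\zeta),\dots,w_p(\zeta)$ be its roots.

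Choose $s>0$ so that $w\mapsto e^{sw}$ is injective on the roots at $\xi_0$. The sequence $F(\xi,ns)$ has order at most $p$ on $E$, and exactly $p$ at $\xi_0$. Its Hankel determinant $\Delta$ is therefore not identically zero, and the sampled covariance has order $p$. On $\Omega=\{\Delta_0\Delta\ne0\}$, its minimal annihilator must be
$$\prod_j\big(w-e^{sw_j(\zeta)}\big).\tag{B.1}$$
By Point 1, the coefficients of (B.1) are of exponential type. Consequently,
$$\operatorname{Re}w_j(\zeta)\le c(1+\|\zeta\|),\qquad\zeta\in\Omega.\tag{B.2}$$

We use the following fact twice: if $g$ is holomorphic on $\Omega$ and $\operatorname{Re}g\le c(1+\|\zeta\|)^m$, then $g$ is a polynomial of degree at most $m$. To see this, work on a ball and take $K$ large. The function $1/(K-g)$ is bounded, so it extends holomorphically by Riemann's theorem. Its real part is positive by the minimum principle, so it has no zeros. Thus, $g$ is entire, and the Borel–Carathéodory inequality gives the claim.

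First, take $g=\sum_jw_j=-a_1$. Then $a_1$ is affine, and (B.2) improves to $|\operatorname{Re}w_j|\le c(1+\|\zeta\|)$. Next, take $g=\sum_jw_j^2=a_1^2-2a_2$. Since $\operatorname{Re}g\le\sum_j(\operatorname{Re}w_j)^2$, this is a polynomial of degree at most two. It follows that
$$\sum_j|w_j|^2=2\sum_j(\operatorname{Re}w_j)^2-\operatorname{Re}g\le c(1+\|\zeta\|)^2 .$$
Hence $|a_j|\le c(1+\|\zeta\|)^j$ on $\Omega$, and $a_j$ is a polynomial of degree at most $j$. By continuity, $P(\zeta,\cdot)$ annihilates $F(\zeta,\cdot)$ for all $\zeta$.

For real $\xi\in\Omega$, boundedness of $F(\xi,\cdot)$ and minimality give $\operatorname{Re}w_j\le0$. This extends to all real $\xi$ by continuity. The affine function $\operatorname{Re}a_1=-\sum_j\operatorname{Re}w_j$ is then nonnegative on $\mathbb R^d$, so it equals a constant $b$. Therefore, $\operatorname{Re}w_j\ge-b$. ∎

### C. Proofs of Theorems 2 and 3 and Corollary 1

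**Proof of Theorem 2.** *Step 1: Cauchy data.* Consider solutions $u$ of monic linear differential equations of order $p$, with constant coefficients bounded by one. By compactness, $|u^{(m)}(0)|\le c\sup_{[0,1]}|u|$ for $m<p$. Rescaling time by a multiple of $1+\|\zeta\|$ gives
$$|\partial_t^mF(\zeta,t)|\le c(1+\|\zeta\|)^m\sup_{t\le t'\le t+1}|F(\zeta,t')|,\qquad t\ge0 .$$
Thus, $\partial_t^mF(\cdot,t)$ is entire, and is the Fourier transform of the right derivative $\partial_t^mC_t$. This is a distribution supported in $S_t$.

*Step 2: the roots at infinity.* Fix a real vector $\xi'\perp\theta$, and put $\zeta=\xi'+z\theta$, with $z\in\mathbb C$. For large $|z|$, the roots of $P(\zeta,\cdot)$ have Puiseux expansions $\sum_{m\le q}e_mz^{m/q}$. Their real parts are bounded for real $z$, on every branch. Taking $z^{1/q}=y$ and $z^{1/q}=ye^{\mathrm i\pi/q}$, with $y\to\infty$, shows that both $e_m$ and $e_me^{\mathrm i\pi m/q}$ are purely imaginary for $m>0$. Hence $e_m=0$ for $0<m<q$.

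Every root therefore has the form $-\mathrm iv_jz+O(1)$, with $v_j$ real. Here, $-\mathrm iv_1,\dots,-\mathrm iv_k$ are the distinct roots of the principal part of $P$ at $\theta$. All of them occur, and they do not depend on $\xi'$.

*Step 3: separation of velocities.* Let $U(z,t)$ be the vector with components $\partial_t^mF(\zeta,t)$, for $m<p$. Then $U(z,t)=e^{tM(z)}U(z,0)$, where $M(z)$ is the companion matrix of $P(\zeta,\cdot)$. For a large fixed $B$ and all large $|z|$, define the spectral projections
$$\Pi_j(z)=\frac1{2\pi\mathrm i}\oint_{|w+\mathrm iv_jz|=B}(w-M(z))^{-1}\,\mathrm dw .$$
They are nonzero, holomorphic in $z$, and sum to the identity. The roots stay at distance at least one from the contours, so Cramer's rule bounds the resolvent by $c|z|^K$, for some $K$. Inserting $e^{tw}$ in the integral gives
$$\|e^{tM(z)}\Pi_j(z)\|\le c\,e^{B|t|}\,|z|^K\,e^{v_jt\operatorname{Im}z},\qquad t\in\mathbb R .$$
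Put $V_j(z)=\Pi_j(z)U(z,0)$. Then $U(z,t)=\sum_je^{tM}\Pi_jV_j$ and $V_j=e^{-tM}\Pi_jU(z,t)$. Consequently, for fixed $t\geq0$, the quantities
$$\|U(z,t)\|\qquad\text{and}\qquad\max_je^{v_jt\operatorname{Im}z}\|V_j(z)\|\tag{C.1}$$
bound each other up to factors polynomial in $|z|$.

*Step 4: the segments.* Define
$$b_j^\pm(\xi')=\pm\limsup_{y\to\infty}y^{-1}\log\|V_j(\pm\mathrm iy)\| .$$
We claim that $b_j^-(\xi')\le b_j^+(\xi')$ unless $V_j\equiv0$. Otherwise, choose $b$ with $b_j^+(\xi')<b<b_j^-(\xi')$. The function $e^{\mathrm ibz}V_j(z)$ is holomorphic and of exponential type outside a disc. It is polynomially bounded on the real axis, and decays exponentially along both halves of the imaginary axis. The Phragmén–Lindelöf principle, applied in each quadrant, makes it polynomially bounded, hence meromorphic at infinity. Exponential decay then forces it to vanish, which proves the claim.

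For a compactly supported distribution $g$ on the line, the Paley–Wiener–Schwartz theorem and the Phragmén–Lindelöf principle give
$$\limsup_{y\to\infty}y^{-1}\log|\hat g(\pm\mathrm iy)|=\max\{\pm s:s\in\operatorname{supp}g\}.$$
Apply this to the components of $U(\cdot,t)$. They are the transforms, in the variable $x\cdot\theta$, of the partial Fourier transforms of $\partial_t^mC_t$ at $\xi'$. By (C.1), the union of the supports of these partial transforms has endpoints $\min_j(b_j^-(\xi')+v_jt)$ and $\max_j(b_j^+(\xi')+v_jt)$.

Put $b_j^+=\sup_{\xi'}b_j^+(\xi')$ and $b_j^-=\inf_{\xi'}b_j^-(\xi')$. The case $t=0$ gives $b_j^+\le R(0)$ and $b_j^-\ge-R(0)$. For some $\xi'$, the annihilator $P(\xi'+z\theta,\cdot)$ is minimal outside a discrete set of $z$. At such points, $U(z,0)$ is a cyclic vector of $M(z)$, so $V_j(z)\ne0$ for every $j$. By the claim, $b_j^-\le b_j^+$, and both are finite.

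A distribution vanishes on $\{x\cdot\theta>b\}$ exactly when all its partial Fourier transforms do. Thus, the projection of $\bigcup_{m<p}\operatorname{supp}\partial_t^mC_t$ on $\theta$ has convex hull $I_t$, the right side of (4.1). These supports lie in $S_t$, which gives one inclusion in (4.1). The other holds because the closed set $\{(x,t):t\geq0,\ x\cdot\theta\in I_t\}$ contains every point with $t\geq0$ at which $C\ne0$. This proves Point 1.

If $C$ is isotropic, then $I_t=[-R(t),R(t)]$. Since $b_j^-\le b_j^+$, all the numbers $b_j^\pm+v_jt$ lie in this interval. Hence $R(t)=\max_{j,\pm}|b_j^\pm+v_jt|$. Also, $R(0)>0$, because $C$ is continuous and $C(0,0)>0$. The converse is Theorem 4. ∎

**Proof of Theorem 3.** By (3.1), $(C_n)$ is a linear recurrence sequence in the field of fractions of the convolution ring. Point 1 is Lemma 2 for $|\cdot|_\theta$. Under isotropy, the sequence in Point 1 is $R(n)$, which gives necessity in Point 2. The converse is Theorem 4. ∎

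**Proof of Corollary 1.** Let $\mathbb T=\mathbb Z$. For every $\theta$, the sequence $|C_n|_\theta$ is bounded, so Lemma 1 gives $|A_j|_\theta\le1$. Thus, $A_j$ is supported at the origin, and $a_j$ is a polynomial. Being bounded on $\mathbb R^d$, it is constant.

Let $\mathbb T=\mathbb R$. By the discrete case, (B.1) does not depend on $\zeta$. The polynomials $a_j$ then take only countably many values on $\Omega$, so they are constant.

In both cases, all the functions $C(x,\cdot)$ solve one equation of order $p$ on $t\geq0$. Expanding them in a basis of solutions gives the stated sum. In continuous time, each $C(x,\cdot)$ is analytic on $t\geq0$, so it vanishes identically or only at isolated points. Hence, $S_t$ is constant.

In discrete time, write $P(w)=w^mQ(w)$, with $Q(0)\ne0$ and $m\le p$. For $n\ge m$, the recurrence $Q$ can be run in both directions. Therefore, $S_n\cup\dots\cup S_{n+p-1}$ does not depend on $n\ge p$. If $R$ is nonincreasing, this set has radius $R(n)$. ∎

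### D. Proof of Theorem 4

For positive integers $m,e$, let $G_{m,e}$ be the entire function with Laplace transform $s^{-m}(1+s^2)^{-e}$. If $m\ge e$, it is the convolution of $e$ copies of $1-\cos y$, integrated $m-e$ times. It is therefore nonnegative on $(0,\infty)$, and positive if $m>e$. This is the classical positivity argument for truncated powers (Askey (1973)).

Put $G=G_{\mu,\eta}$. Termwise Laplace transformation of the series in (2.1) gives $y^N\hat\varphi(y)=L\,N!\,G(y)$. Since $N=\mu+2\kappa+d$ is even, for all real $\ell$ and $z=\|\xi\|>0$,
$$\hat W_\ell(\xi)=L\,N!\,z^{-N}G(\ell z).\tag{D.1}$$

By partial fractions, $G$ is a polynomial of degree $\mu-1$, plus polynomials of degree at most $\eta-1$ multiplied by $e^{\pm\mathrm iy}$. It vanishes to order $N$ at zero. Since $\mu\ge\eta+2$,
$$|G^{(m)}(y)|\le c|y|^{N-m}(1+|y|)^{-2\eta},\qquad m=0,1,2 .$$
Using $N-m\ge2\eta$ and $|\ell|/(1+|\ell|z)\le(1+|\ell|)/(1+z)$, we obtain
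$$|\partial_\ell^m\hat W_\ell(\xi)|\le c(1+|\ell|)^N(1+z)^{-2\eta},\qquad m=0,1,2.\tag{D.2}$$
For fixed $\ell\ne0$, positivity of $G$ and (2.1) give the lower bound
$$\hat W_\ell(\xi)\ge c_\ell(1+z)^{-2\eta},\qquad c_\ell>0.\tag{D.3}$$

*Point 1.* Put $g(t)=\sum_j\hat W_{\ell_j(t)}(\xi)$. By (D.2) and (D.3), $|g'(0)|\le c\,g(0)$ and $|g''(t)|\le c(1+t)^Ng(0)$, uniformly in $\xi$. Let $s=\varrho+\mathrm i\omega$. After two integrations by parts, the Fourier transform of (4.2) at $(\xi,\omega)$ equals
$$2\operatorname{Re}\Big\{\frac{g(0)}s+\frac1{s^2}\Big(g'(0)+\int_0^\infty e^{-st}g''(t)\,\mathrm dt\Big)\Big\}.$$
This is at least
$$\frac{2g(0)}{|s|^2}\Big(\varrho-c-c\int_0^\infty e^{-\varrho t}(1+t)^N\mathrm dt\Big),$$
which is positive for large $\varrho$. The function (4.2) is continuous and integrable, so it is a covariance.

Each $W_\ell$ is nonnegative, and is positive exactly on $\|x\|<|\ell|$. The radius is therefore $\max_j|\ell_j|$. If $v_j$ is the slope of $\ell_j$, then (D.1) shows that $F(\xi,\cdot)$ is annihilated by
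$$\prod_{j=1}^k(w+\varrho)^\mu\big((w+\varrho)^2+v_j^2z^2\big)^\eta .$$

For the explicit threshold, comparison of Laplace transforms gives $G''=G_{\mu-2,\eta}\ge0$ and $yG'=NG-2\eta G_{\mu,\eta+1}\le NG$ on $(0,\infty)$. With $y=z(\beta+vt)$, it follows that
$$\partial_t^2\big(e^{-\varrho t}G(y)\big)\ge e^{-\varrho t}\varrho\,(\varrho-2Nv/\beta)\,G(y).$$
If $\varrho\ge2Nv/\beta$, then $F(\xi,\cdot)$ is convex on $[0,\infty)$ and tends to zero. By Pólya's criterion, its Fourier transform in time is nonnegative.

*Point 2.* By (D.2) and (D.3), the spectral density is bounded below by a positive multiple of
$$\hat W_{R(0)}(\xi)\Big(1-c\sum_{n\ge1}e^{-\varrho n}(1+R(n))^N\Big).$$
Since $R(n)=O(n)$, this is positive for large $\varrho$. The radius is $R$. By (D.1), for $\xi\neq0$, the sequence $F(\xi,n)$ is eventually an exponential polynomial in $n$ on each residue class. It therefore satisfies a linear recurrence. ∎

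### E. Proof of Theorem 5

We use localized Fourier coefficients, a device also used by Pillai (2026) for Matérn fields. It suffices to consider an open ball $D$ and $\mathcal T=[0,T]$. Write $\mathbb E_0$ and $\mathbb E_1$ for the two expectations.

Gaussian measures are either equivalent or orthogonal, so suppose that these are equivalent. By the Feldman–Hájek theorem (Ibragimov and Rozanov (1978, Chapter III)), the two $L^2$ norms are equivalent on the closed linear span of the field $Z$, and
$$\mathbb E_1[X\bar Y]-\mathbb E_0[X\bar Y]=\mathbb E_0[(\mathcal KX)\bar Y]\tag{E.1}$$
for a Hilbert–Schmidt operator $\mathcal K$ on that span.

Write $Q(\zeta,w)=\sum_lq_l(\zeta)w^l$. Let $m$ be the largest degree of the $q_l$, and let $q_l^*$ be the homogeneous part of $q_l$ of degree $m$. Choose a unit vector $\theta$ such that the numbers $q_l^*(\theta)$ are not all zero. For $\chi\in C_c^\infty(D)$, $t\in\mathcal T$, and $z\geq1$, put
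$$Y_z(\chi,t)=z^\eta\int e^{-\mathrm iz\theta\cdot x}\chi(x)Z(x,t)\,\mathrm dx .$$

Let $F_0$ be the spatial Fourier transform of $C^{(0)}$. By (2.1), $|F_0(\xi,t)|\le c(1+\|\xi\|)^{-2\eta}$ and
$$\lim_{\|\xi\|\to\infty}\|\xi\|^{2\eta}F_0(\xi,t)=k(t):=\sigma^2L'\beta^{-2\kappa-1}h(t)^{\lambda-2\kappa-1}.$$
In particular, $z^{2\eta}|F_0(z\theta-\xi,t)|\le c(1+\|\xi\|)^{2\eta}$. For $\chi,\chi_0\in C_c^\infty(D)$, dominated convergence gives, as $z\to\infty$,
$$\mathbb E_0\big[Y_z(\chi,t)\overline{Y_z(\chi_0,0)}\big]=\frac1{(2\pi)^d}\int z^{2\eta}F_0(z\theta-\xi,t)\,\hat\chi(\xi)\overline{\hat\chi_0(\xi)}\,\mathrm d\xi\longrightarrow k(t)\int\chi\bar\chi_0 .$$

The same bound shows that $Y_z(\chi,t)$ is bounded in $L^2$, uniformly in $z$ and $t$, and that its covariance with any $Z(x,t')$ is $O(z^{-\eta})$. Thus, $Y_z(\chi,t)$ tends weakly to zero. Because $\mathcal K$ is compact, (E.1) yields
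$$\Gamma_z(\chi,t):=\mathbb E_1\big[Y_z(\chi,t)\overline{Y_z(\chi_0,0)}\big]\longrightarrow k(t)\int\chi\bar\chi_0,\tag{E.2}$$
boundedly in $t\in\mathcal T$.

Fix $\chi_0\ne0$ and $\psi\in C_c^\infty(0,T)$. For each $y$, the function $(x,t)\mapsto C^{(1)}(x-y,t)$ solves the given equation. Test it against $e^{-\mathrm iz\theta\cdot x}\chi_0(x)\psi(t)$, and integrate against $e^{\mathrm iz\theta\cdot y}\bar\chi_0(y)$. We obtain
$$\sum_l(-1)^l\int\psi^{(l)}(t)\,\Gamma_z\big(q_l(z\theta+\mathrm i\nabla)\chi_0,\,t\big)\,\mathrm dt=0 .$$
The function $q_l(z\theta+\mathrm i\nabla)\chi_0$ equals $z^mq_l^*(\theta)\chi_0$, plus lower powers of $z$ multiplied by fixed test functions. Divide by $z^m$ and use (E.2). This gives
$$\sum_lq_l^*(\theta)\,k^{(l)}(t)=0$$
on $(0,T)$, and hence on $(0,\infty)$, by analyticity.

Thus, $k$ is an exponential polynomial. An exponential polynomial that tends to zero at infinity does so exponentially fast. However, $k(t)\sim c\,t^{-\delta(\lambda-2\kappa-1)}$, which is a contradiction. ∎
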